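# A short proof of the asymptotic distribution of the principal components estimator of large spherical factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onatski (2006) found the asymptotic distribution of the principal components estimator when the noise is i.i.d. Gaussian, the factors have bounded strength, and the two dimensions of the panel grow proportionally. We give an elementary proof that uses no limit theorem of random matrix theory. After rotating the data into block bidiagonal form, we multiply the eigenvector equation by a geometric sequence. The resulting identity and its derivative give the joint limit law of the estimator, and the same identity handles factors at or below the detection threshold. Factors, loadings and eigenvalues are treated together, and every covariance is computed by hand. One correction emerges. For random factors, two of the variances printed in the main theorem belong to $F'\hat F/T$ rather than to the coefficient $(F'F)^{-1}F'\hat F$. We find the limit law of both matrices.

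## 1 Introduction

When a panel has about as many series as time periods and its factors are weak, principal components do not recover the factors. Onatski (2006) made this precise for the $n\times T$ model $X=LF'+\varepsilon$ with i.i.d. Gaussian noise and bounded $L'L$. His main theorem decomposes the estimator as

$$\hat F=FQ+F^\perp, \tag{1}$$

where $F^\perp$ is orthogonal to $F$ and has a rotation invariant law. The columns of $Q$ that correspond to factors above a threshold are asymptotically normal, with explicit means and covariances. The remaining columns vanish in the limit. Companion theorems describe the loadings and the eigenvalues.

The original proof studies the resolvent of the noise covariance matrix as a random function of the spectral parameter. It relies on the Marčenko–Pastur law, the limit of the largest Wishart eigenvalue, and the central limit theorem of Bai and Silverstein (2004). It then builds a functional limit theorem from martingale and tightness arguments, applies analytic perturbation series, and finishes the covariances by computer algebra.

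This paper needs none of those tools. Its inputs are the rotation invariance of Gaussian matrices, the central limit theorem in fixed dimension, and the min-max principle. In a suitable basis, $XX'/T$ is block tridiagonal, and its leading blocks differ from those of a simple deterministic matrix by $T^{-1/2}\Delta$. For an explicit geometric sequence of blocks $P(t)$, every eigenpair $(\mu,u)$ satisfies

$$(\mu-m(t))\,P(t)'u=(D-tI)\,u_0+T^{-1/2}P(t)'\Delta u. \tag{2}$$

Here $D=\lim L'L$, $m$ is a rational function, $u_0$ is the first block of $u$, and $t$ is a free parameter. Setting $t$ equal to the strength of a factor gives the fluctuations of the eigenvalue and of the off-diagonal entries of $Q$. Differentiating in $t$ gives the diagonal entry. Letting $t$ decrease to the threshold shows that the other columns vanish.

Several papers prove neighboring results by resolvent methods. Paul (2007), and the exposition of Johnstone and Yang (2018), treat i.i.d. observations. Their eigenvector limit theorem concerns a normalized subvector, so it does not give the fluctuation of the diagonal of $Q$. Bao, Ding and Wang (2021) obtain that fluctuation for a deterministic signal and non-Gaussian noise from an isotropic local law. Noiry (2019) gives a short derivation of first-order limits through spectral measures. Onatski (2012) allows correlated noise.

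Our starting point comes from another line of work. Gaussian matrices were reduced to tridiagonal or bidiagonal form by Trotter (1984), by Silverstein (1985), who used the form to bound extreme eigenvalues, and by Dumitriu and Edelman (2002). Bloemendal and Virág (2013, 2016) showed that the reduction is compatible with finite-rank perturbations and applied it near the threshold. Our Lemma 1 is a variant of their band form, with symmetric blocks in place of triangular ones. Closest in spirit are the lecture notes of Holcomb and Virág (2019), which give a quick tridiagonal proof of the first-order phase transition for the top eigenvalue. Our differentiation step is a relative of the Hellmann–Feynman formula. The initial rotation and the symmetry argument in Section 4.2 are Onatski's.

Our contribution is to derive the whole second-order theory from (2), for any fixed number of factors. We know of no earlier proof along these lines. We also correct two variance formulae for random factors.

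Section 2 states the results, and Section 3 explains the correction. Section 4 contains the proofs and Section 5 concludes. Two elementary lemmas are proved in the Appendix.

## 2 Model, assumptions, and main results

Let $X=LF'+\varepsilon$, where $L$ is $n\times k$, $F$ is $T\times k$, $k$ is fixed, and $n\to\infty$. Put $S=F'F/T$.

**Assumption 1:** *$L$ is deterministic, and $L'L$ is diagonal and positive definite. The entries of $\varepsilon$ are i.i.d. $N(0,\sigma^2)$ and independent of $F$.*

**Assumption 2:** *For some $c>0$ and $D=\operatorname{diag}(d_1,\dots,d_k)$ with $d_1>\dots>d_k>0$,*

$$n/T-c=o(n^{-1/2}),\qquad L'L-D=o(n^{-1/2}),\qquad \sqrt T(S-I)\xrightarrow{d}\Phi,$$

*where $\Phi$ is centered Gaussian with $\operatorname{cov}(\Phi_{ij},\Phi_{st})=\phi_{ijst}$.*

These conditions cover both settings of Onatski (2006): stationary random factors, and deterministic factors with $S=I$ and $\Phi=0$. Dividing $X$ by $\sigma$, **we take $\sigma^2=1$.** For general $\sigma^2$, replace $d_j$ by $d_j/\sigma^2$ and $\mu_j$ by $\mu_j/\sigma^2$ throughout.

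Let $\mu_1\ge\dots\ge\mu_k$ be the largest eigenvalues of $X'X/T$. They are almost surely simple, since $X$ has a density given $F$. The columns of $\hat F/\sqrt T$ and of $\hat{\mathcal L}$ are the corresponding unit eigenvectors of $X'X$ and of $XX'$. Each column is signed to have a nonnegative inner product with the matching column of $F$ or $L$, with ties broken by a fair coin. With $\mathcal L=L(L'L)^{-1/2}$, define

$$Q=(F'F)^{-1}F'\hat F,\qquad Q^*=F'\hat F/T=SQ,\qquad R=\mathcal L'\hat{\mathcal L}.$$

If $S$ is singular, an event of vanishing probability, use the Moore–Penrose inverse. The residuals $F^\perp=\hat F-FQ$ and $\mathcal L^\perp=\hat{\mathcal L}-\mathcal LR$ are orthogonal to $F$ and $\mathcal L$, respectively. Let $q$ be the number of $d_j$ that strictly exceed $\sqrt c$.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and suppose that $\phi_{ijst}=0$ unless $\{i,j\}=\{s,t\}$. For $j\le q$ put $g_j=\frac{d_j^2-c}{d_j(d_j+1)}$.*

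*i) Given $F$, the matrices $OF^\perp$ and $F^\perp$ have the same law for every orthogonal $O$ that leaves $\operatorname{span}(F)$ invariant.*

*ii) The last $k-q$ columns of $Q$ and of $Q^*$ tend to zero in probability.*

*iii) The variables $\sqrt T(Q^*_{ij}-\delta_{ij}\sqrt{g_j})$, $i\le k$, $j\le q$, have a centered Gaussian joint limit. Its covariances are as follows.*

*a) For $i\ne j$, entry $(i,j)$ has variance*

$$\frac{d_j^2+d_i+(\phi_{ijij}-1)\,d_j^2g_j}{(d_j-d_i)^2}.$$

*b) For distinct $i,j\le q$, entries $(i,j)$ and $(j,i)$ have covariance*

$$-\frac{d_id_j\sqrt{g_ig_j}}{(d_j-d_i)^2}\left(\phi_{ijij}-1+\frac{(d_i+1)(d_j+1)}{d_id_j-c}\right).$$

*c) With $d=d_j$, entry $(j,j)$ has variance*

$$\frac{(c^2+d^4)(d+1)}{2d(d^2-c)^2}+\frac{d(c-1)}{2(d^2-c)(d+1)}+(\phi_{jjjj}-2)\frac{d(d^2+2d+c)^2}{4(d^2-c)(d+1)^3}.$$

*d) All other covariances are zero.*

*iv) Statement iii) holds for $Q$ in place of $Q^*$ after subtracting*

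$$\phi_{ijij}\,g_j\frac{d_j+d_i}{d_j-d_i}\ \text{ from a)}\qquad\text{and}\qquad \phi_{jjjj}\frac{d^2+2cd+c}{d(d+1)^2}\ \text{ from c)}.$$

**Theorem 2:** *Under the same assumptions, statements i)–iii) hold with $\mathcal L,\mathcal L^\perp$ in place of $F,F^\perp$, with $R$ in place of $Q$ and $Q^*$, and with $g_j=\frac{d_j^2-c}{d_j(d_j+c)}$. Formulae b) and d) keep their form, while a) and c) become*

$$\frac{d_j(d_j+1)(d_i+1)+(\phi_{ijij}-1)\,d_i(d_j^2-c)}{(d_j+c)(d_j-d_i)^2}$$

*and*

$$\frac{cd(d+1)^2}{2(d+c)(d^2-c)^2}\left(1+c\,\frac{(d+1)^2}{(d+c)^2}\right)+(\phi_{jjjj}-2)\frac{c^2(d^2+2d+c)^2}{4d(d^2-c)(d+c)^3}.$$

**Theorem 3:** *Let Assumptions 1 and 2 hold, and put $m_j=(d_j+1)(d_j+c)/d_j$. Then $\mu_j\xrightarrow{p}(1+\sqrt c)^2$ for $q<j\le k$, and $\sqrt T(\mu_j-m_j)_{j\le q}\xrightarrow{d}N(0,\Sigma)$, where*

$$\Sigma_{ij}=(\phi_{iijj}-2\delta_{ij})\frac{(d_i^2-c)(d_j^2-c)}{d_id_j}+2\delta_{ij}\frac{(d_i+1)^2(d_i^2-c)}{d_i^2}.$$

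These correspond to Theorems 1, 2 and 5 of Onatski (2006). His remaining results are consequences of these, and we do not revisit them.

## 3 Econometric implications

Formulae a)–d) of Theorem 1 are those printed in Onatski (2006), where they are attributed to the matrix $Q$ in (1). For deterministic factors $Q=Q^*$, and Theorem 1 is exactly the printed statement. For random factors, orthogonality of $F^\perp$ forces $Q=S^{-1}Q^*$. The difference between the two matrices has the same order as their fluctuations, so part iv) is needed.

The distinction is visible even without noise. If $\varepsilon=0$ and $L'L=D$, the columns of $Q$ are eigenvectors of $DS$, and those of $Q^*$ are eigenvectors of $SD$. To first order, for $i\ne j$,

$$Q_{ij}\approx\frac{d_iS_{ij}}{d_j-d_i},\qquad Q^*_{ij}\approx\frac{d_jS_{ij}}{d_j-d_i}.$$

At $\sigma^2=0$ the printed variance is $\phi_{ijij}d_j^2/(d_j-d_i)^2$, which is that of $Q^*_{ij}$.

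The effect can be large. With one i.i.d. standard normal factor, $c=\sigma^2=1$ and $d_1=2$, the asymptotic variance is $17/12$ for $Q^*$ and $5/12$ for $Q$.

Separately, the factor $(d_i^2+\sigma^2)^2$ in the printed Theorem 5 should read $(d_i+\sigma^2)^2$, as it does in Corollary 2 there. These remarks refer to the version dated June 29, 2006.

## 4 The proofs

All three theorems follow from one proposition, applied to the data and to their transpose. Primes denote transposes, and dots denote derivatives in $t$. Let $(a,b)$ be $(c,1)$ or $(1,c)$, and put $\gamma=\sqrt c=\sqrt{ab}$. For $t\ge\gamma$ define

$$m(t)=\frac{(t+a)(t+b)}{t},\qquad w(t)=\dot m(t)=1-\frac c{t^2},\qquad g(t)=\frac{(t+a)w(t)}{m(t)}=\frac{t^2-c}{t(t+b)}. \tag{3}$$

**Proposition 1:** *Let $N_1/T=a+o(T^{-1/2})$ and $N_2/T=b+o(T^{-1/2})$. Consider the $N_1\times N_2$ matrix*

$$Y=\begin{pmatrix}\Theta&0\\0&0\end{pmatrix}+T^{-1/2}\tilde\varepsilon,$$

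*where $\tilde\varepsilon$ has i.i.d. $N(0,1)$ entries and is independent of the $k\times k$ matrix $\Theta$. Suppose that $\Theta\xrightarrow{p}D^{1/2}$ and $\Gamma_n\equiv\sqrt T(\Theta'\Theta-D)\xrightarrow{d}\Gamma$. Let $\mu_j$ be the $j$-th largest eigenvalue of $Y'Y$. Let $y_{1j},\dots,y_{kj}$ be the first $k$ coordinates of its unit eigenvector, signed so that $y_{jj}\ge0$.*

*i) For $q<j\le k$ and $i\le k$, we have $\mu_j\xrightarrow{p}m(\gamma)=(1+\sqrt c)^2$ and $y_{ij}\xrightarrow{p}0$.*

*ii) Jointly with $\Gamma_n$, and jointly over $j\le q$ and $i\le k$ with $i\ne j$,*

$$\sqrt T(\mu_j-m)\xrightarrow{d}w\,(\Gamma_{jj}+Z_{jj}), \tag{4}$$

$$\sqrt T\,y_{ij}\xrightarrow{d}\sqrt g\;\frac{\Gamma_{ij}+Z_{ij}}{d_j-d_i}, \tag{5}$$

$$\sqrt T(y_{jj}-\sqrt g)\xrightarrow{d}\frac{\dot g\,(\Gamma_{jj}+Z_{jj})+g\dot Z_{jj}}{2\sqrt g}, \tag{6}$$

*where all functions are evaluated at $t=d_j$. Here $Z(t)$, $t>\gamma$, is a smooth centered Gaussian symmetric matrix function independent of $\Gamma$. Its entries on and above the diagonal are independent, and $\operatorname{cov}(Z_{ij}(s),Z_{ij}(t))=(1+\delta_{ij})\kappa_{ij}(s,t)$ with*

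$$\kappa_{ij}(s,t)=d_i+d_j+a+\frac{b(d_i+a)(d_j+a)}{st-c}=\frac{st(d_i+d_j+a)+b\,d_id_j}{st-c}. \tag{7}$$

### 4.1 Proof of Proposition 1

There are four steps: a) rotate $Y$ into block bidiagonal form; b) derive identity (2); c) use it near $t=\gamma$; d) use it at $t=d_j$.

We will apply the delta method to matrix square roots. If $K$ is positive semidefinite and $\Lambda=\operatorname{diag}(\lambda_i)$ is positive definite, then

$$\sqrt T(K-\Lambda^2)\xrightarrow{d}\Xi\quad\text{implies}\quad \sqrt T(K^{1/2}-\Lambda)_{ij}\xrightarrow{d}\frac{\Xi_{ij}}{\lambda_i+\lambda_j}. \tag{8}$$

This holds because the derivative of squaring at $\Lambda$ multiplies entry $(i,j)$ by $\lambda_i+\lambda_j$.

**a) The bidiagonal form.** The following lemma is proved in the Appendix by rotating rows and columns in turn.

**Lemma 1:** *There are orthogonal transformations of the rows of $Y$ and of its last $N_2-k$ columns that bring it, after padding with zeros, to the infinite array of $k\times k$ blocks*

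$$\tilde Y=\begin{pmatrix}K^{1/2}&B_0&&\\&A_1&B_1&\\&&A_2&\ddots\\&&&\ddots\end{pmatrix}$$

*with the following properties.*

*i) Jointly with $\Gamma_n$, for any finite set of indices $r$,*

$$\sqrt T(K-D-aI)\xrightarrow{d}\Xi\equiv\Gamma+\Xi^\circ,$$

$$\sqrt T(B_r-\sqrt b\,I)\xrightarrow{d}\tfrac12G_{2r},\qquad \sqrt T(A_{r+1}-\sqrt a\,I)\xrightarrow{d}\tfrac12G_{2r+1}.$$

*The matrices $\Gamma,\Xi^\circ,G_0,G_1,\dots$ are independent. Both $\Xi^\circ$ and $G_r$ are symmetric, with independent centered Gaussian entries on and above the diagonal. The variances are $(1+\delta_{ij})(d_i+d_j+a)$ for $\Xi^\circ$ and $1+\delta_{ij}$ for $G_r$.*

*ii) $\mathbb E\|B_r-\sqrt b\,I\|^2+\mathbb E\|A_{r+1}-\sqrt a\,I\|^2\le C\min\{1,(1+r)^2/T\}$, with $C$ independent of $r$ and $n$.*

*iii) $\max_r\|A_r\|^2\le a+o_p(1)$ and $\max_r\|B_r\|^2\le b+o_p(1)$.*

We work with square-summable sequences $x=(x_0,x_1,\dots)$ of vectors in $\mathbb R^k$. The finite-rank matrix $M=\tilde Y\tilde Y'$ has leading eigenvalues $\mu_j$. If $u$ is its unit eigenvector for $\mu_j$, then $\tilde Y'u/\sqrt{\mu_j}$ is a unit eigenvector of $\tilde Y'\tilde Y$. The column rotations fix the first $k$ coordinates, so up to sign

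$$(y_{1j},\dots,y_{kj})'=K^{1/2}u_0/\sqrt{\mu_j}. \tag{9}$$

**b) The identity.** The blocks of $M$ converge to those of the block tridiagonal matrix $J$ given by

$$J_{00}=D+(1+c)I,\qquad J_{rr}=(1+c)I\ \ (r\ge1),\qquad J_{r,r+1}=J_{r+1,r}=\gamma I.$$

Put $\Delta=\sqrt T(M-J)$. For $t>\gamma$ let $\rho=\gamma/t$, and define

$$P(t)=(I,\rho I,\rho^2I,\dots)',\qquad E=(I,0,0,\dots)'.$$

Since $m(t)=1+c+\gamma/\rho+\gamma\rho$ and $w(t)=1-\rho^2$,

$$JP=mP+E(D-tI),\qquad P'P=w^{-1}I. \tag{10}$$

Multiply $Mu=\mu u$ by $P'$. For every eigenpair of $M$ and every $t>\gamma$, we obtain

$$(\mu-m)\,P'u=(D-tI)u_0+T^{-1/2}(\Delta P)'u. \tag{11}$$

We now describe the last term for fixed $t$. The matrix $\Delta$ is symmetric and block tridiagonal. By Lemma 1 i),

$$\Delta_{00}\xrightarrow{d}\Xi+\sqrt b\,G_0,\qquad \Delta_{rr}\xrightarrow{d}\sqrt a\,G_{2r-1}+\sqrt b\,G_{2r}\ \ (r\ge1),$$

$$\Delta_{r,r+1}\xrightarrow{d}\tfrac12\big(\sqrt a\,G_{2r}+\sqrt b\,G_{2r+1}\big).$$

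By Lemma 1 ii) and the Cauchy–Schwarz inequality, $\mathbb E\|\Delta_{rs}\|\le C(1+r)$ for $(r,s)\ne(0,0)$. The blocks of $P$ and $\dot P$ decay geometrically, so

$$\|\Delta P\|+\|\Delta\dot P\|=O_p(1). \tag{12}$$

For the same reason, the series $W_n(t)\equiv P'\Delta P=\sum_{r,s}\rho^{r+s}\Delta_{rs}$ and its derivative have tails that are small in mean, uniformly in $n$. We may therefore take limits term by term. The matrix $G_r$ receives the coefficient $(\sqrt b+\sqrt a\,\rho)\rho^r$. Hence $(W_n,\dot W_n)\xrightarrow{d}(W,\dot W)$ at any finite set of points, jointly with the limits in Lemma 1, where

$$W(t)=\Xi+\sqrt b\,(t+a)H(t),\qquad H(t)=\frac1t\sum_{r\ge0}\Big(\frac\gamma t\Big)^rG_r. \tag{13}$$

Summing a geometric series gives $\operatorname{cov}(H_{ij}(s),H_{ij}(t))=(1+\delta_{ij})/(st-c)$. With $\alpha_i=\sqrt{d_i+a}$, the process

$$Z_{ij}(t)=\Xi^\circ_{ij}+\sqrt b\,\alpha_i\alpha_jH_{ij}(t)$$

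therefore has the law stated in the proposition.

**c) Factors at or below the threshold.** Use Lemma 1 iii) and $2\|x_r\|\|x_{r+1}\|\le\|x_r\|^2+\|x_{r+1}\|^2$. Uniformly over unit vectors $x$,

$$\begin{aligned}x'Mx&=x_0'Kx_0+\sum_{r\ge0}\|B_r'x_r+A_{r+1}'x_{r+1}\|^2\\&\le x_0'(D+aI)x_0+\sum_{r\ge0}\big[(b+\gamma)\|x_r\|^2+(a+\gamma)\|x_{r+1}\|^2\big]+o_p(1)\\&=m(\gamma)+x_0'(D-\gamma I)x_0+o_p(1).\end{aligned}$$

The matrix $D-\gamma I$ has exactly $q$ positive eigenvalues. By the min-max principle,

$$\mu_{q+1}\le m(\gamma)+o_p(1). \tag{14}$$

In the other direction, the $k$ columns of $\sqrt w\,P$ are orthonormal, and (10) and (12) give $wP'MP=mI+w(D-tI)+o_p(1)$. Thus $\mu_k\ge m(t)+w(t)(d_k-t)-o_p(1)$ for every fixed $t>\gamma$. Since $w(t)\to0$ as $t\downarrow\gamma$, we conclude that $\mu_j\xrightarrow{p}m(\gamma)$ for $q<j\le k$.

Let $u$ be the unit eigenvector for such a $j$. Take $t>\gamma$ so close to $\gamma$ that $|d_i-t|\ge t-\gamma$ for all $i$. This is possible even if some $d_i$ equals $\gamma$. Because $m(t)-m(\gamma)=(t-\gamma)^2/t$ and $\|P\|=t/\sqrt{t^2-\gamma^2}$, equations (11) and (12) yield

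$$\|u_0\|\le\frac{m(t)-m(\gamma)}{t-\gamma}\,\|P\|+o_p(1)=\sqrt{\frac{t-\gamma}{t+\gamma}}+o_p(1).$$

Letting $t\downarrow\gamma$ shows that $u_0\xrightarrow{p}0$. By (9), part i) follows.

**d) Factors above the threshold.** Fix $j\le q$ and evaluate all functions at $t=d_j$. Let $e_j$ be the $j$-th coordinate vector of $\mathbb R^k$. By (10), the unit vector $p=\sqrt w\,Pe_j$ satisfies $Jp=mp$. Hence $\|(M-mI)p\|=O_p(T^{-1/2})$, and $M$ has an eigenvalue within $O_p(T^{-1/2})$ of $m(d_j)$.

This holds for each $j\le q$, and $m(d_1)>\dots>m(d_q)>m(\gamma)$. By (14), with probability tending to one, that eigenvalue is $\mu_j$ and all the others stay a fixed distance away from $m(d_j)$. Let $u$ be the unit eigenvector for $\mu_j$ with $p'u\ge0$. Expanding $p$ in eigenvectors of $M$ gives $1-(p'u)^2=O_p(T^{-1})$. Therefore

$$\mu_j-m=O_p(T^{-1/2}),\qquad p'u=1+O_p(T^{-1}),\qquad \|u-p\|=O_p(T^{-1/2}). \tag{15}$$

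Multiply (11) by $\sqrt T$. By (12) and (15), we may replace $u$ by $p$ in its first and last terms:

$$\sqrt T(\mu_j-m)\,w^{-1/2}e_j=(D-d_jI)\sqrt T\,u_0+\sqrt w\,W_ne_j+o_p(1).$$

Coordinate $j$ and coordinates $i\ne j$ of this equation read

$$\sqrt T(\mu_j-m)=wW_{n,jj}+o_p(1),\qquad \sqrt T\,u_{0i}=\frac{\sqrt w\,W_{n,ij}}{d_j-d_i}+o_p(1). \tag{16}$$

Since $W_{jj}=\Gamma_{jj}+Z_{jj}$ at $t=d_j$, this proves (4).

To find $u_{0j}$, differentiate (11) in $t$ with the eigenpair held fixed, and then set $t=d_j$:

$$u_0=wP'u-(\mu_j-m)\dot P'u+T^{-1/2}(\Delta\dot P)'u.$$

Coordinate $j$ of the first term on the right is $\sqrt w\,p'u=\sqrt w+O_p(T^{-1})$. In the other two terms we again replace $u$ by $p$. We have $\dot P'P=-\dot w\,I/(2w^2)$ by (10), and $(\dot P'\Delta P)_{jj}=\dot W_{n,jj}/2$ by symmetry of $\Delta$. Using (16),

$$\sqrt T(u_{0j}-\sqrt w)=\frac{\dot w\,W_{n,jj}+w\,\dot W_{n,jj}}{2\sqrt w}+o_p(1). \tag{17}$$

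It remains to insert (16) and (17) into (9). Coordinate $j$ of the right side of (9) tends to $\alpha_j\sqrt{w/m}=\sqrt g>0$, so the two sign conventions agree with probability tending to one. For $i\ne j$, rule (8) and $\alpha_j^2-\alpha_i^2=d_j-d_i$ give

$$\sqrt T\,y_{ij}\xrightarrow{d}\sqrt{\frac wm}\;\frac{(\alpha_j-\alpha_i)\Xi_{ij}+\alpha_iW_{ij}}{d_j-d_i}=\sqrt g\;\frac{\Xi_{ij}+\sqrt b\,\alpha_i\alpha_jH_{ij}}{d_j-d_i}.$$

This is (5). On the diagonal, $y_{jj}=(K^{1/2})_{jj}\,u_{0j}\,\mu_j^{-1/2}+O_p(T^{-1})$. Adding the relative errors of the three factors,

$$\begin{aligned}2\sqrt T\Big(\frac{y_{jj}}{\sqrt g}-1\Big)&\xrightarrow{d}\frac{\Xi_{jj}}{\alpha_j^2}+\frac{\dot w}{w}W_{jj}+\dot W_{jj}-\frac wmW_{jj}\\&=\Big(\frac1{\alpha_j^2}+\frac{\dot w}w-\frac{\dot m}m\Big)W_{jj}+\dot Z_{jj}.\end{aligned}$$

The equality uses $\dot W_{jj}=\sqrt b\,H_{jj}+\dot Z_{jj}$ and $W_{jj}=\Xi_{jj}+\sqrt b\,\alpha_j^2H_{jj}$. By (3), the last bracket equals $\dot g/g$, which proves (6).

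Up to $o_p(1)$, each left side in (4)–(6) is linear in $\sqrt T(K-D-aI)$, $W_n(d_j)$ and $\dot W_n(d_j)$. The convergence is therefore joint. □

### 4.2 Proof of Theorems 1 and 3

Let $\Pi$ be the orthogonal projection on $\operatorname{span}(F)$, and let $O$ be as in Theorem 1 i). The matrix $\bar O=\Pi+O(I-\Pi)$ is orthogonal and fixes $F$. Hence $X\bar O'$ and $X$ have the same law given $F$. Replacing $X$ by $X\bar O'$ turns $\hat F$ into $\bar O\hat F$ and $F^\perp$ into $OF^\perp$. This proves i).

Write $F/\sqrt T=VS^{1/2}$ with $V'V=I$. Complete $\mathcal L$ and $V$ to orthogonal matrices $O_L$ and $O_F$ that depend only on $L$ and $F$. Then $Y=O_L'XO_F/\sqrt T$ satisfies the hypotheses of Proposition 1 with

$$(a,b)=(c,1),\qquad \Theta=(L'L)^{1/2}S^{1/2},\qquad \Gamma_{ij}=\tfrac12(d_i+d_j)\Phi_{ij}.$$

Indeed, $S^{\pm1/2}=I\pm\frac12(S-I)+o_p(T^{-1/2})$, so $\Gamma_{n,ij}=\frac12(d_i+d_j)\sqrt T(S-I)_{ij}+o_p(1)$. In particular, the limits in the proposition hold jointly with that of $\sqrt T(S-I)$.

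Let $y=(y_{ij})_{i,j\le k}$. Up to the signs of the columns, $Q^*=S^{1/2}y$ and $Q=S^{-1/2}y$. For the first $q$ columns, the signs agree with probability tending to one. Part ii) now follows from Proposition 1 i).

The factor $S^{\pm1/2}$ adds $\pm\frac12\sqrt g\,\Phi_{ij}$ to the limits (5) and (6). For $j\le q$ and $i\ne j$, with functions evaluated at $d_j$, we obtain

$$\sqrt T\,Q^*_{ij}\xrightarrow{d}\sqrt g\,\frac{d_j\Phi_{ij}+Z_{ij}}{d_j-d_i},\qquad \sqrt T\,Q_{ij}\xrightarrow{d}\sqrt g\,\frac{d_i\Phi_{ij}+Z_{ij}}{d_j-d_i}. \tag{18}$$

The centered and scaled diagonal entries converge to

$$\frac{(d_j\dot g\pm g)\Phi_{jj}+\dot gZ_{jj}+g\dot Z_{jj}}{2\sqrt g}, \tag{19}$$

with the plus sign for $Q^*$ and the minus sign for $Q$.

These limits are jointly centered Gaussian. Entry $(i,j)$ involves only $\Phi_{ij}$ and $Z_{ij}$, which gives d). Formulae a) and b) follow from (18) and two consequences of the second expression in (7):

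$$g(d_j)\big[d_j^2+\kappa_{ij}(d_j,d_j)\big]=d_j^2+d_i,$$

$$d_id_j+\kappa_{ij}(d_i,d_j)=\frac{d_id_j(d_i+1)(d_j+1)}{d_id_j-c}. \tag{20}$$

Identity (20) holds for both choices of $(a,b)$, and also for $i=j$. Formula c) follows from (19) and the next lemma, which is purely algebraic.

**Lemma 2:** *At $t=d=d_j$, let $v=\operatorname{var}(\dot gZ_{jj}+g\dot Z_{jj})/(4g)$. If $(a,b)=(c,1)$, then $v+\phi_{jjjj}(d\dot g+g)^2/(4g)$ equals formula c) of Theorem 1. If $(a,b)=(1,c)$, then $v+\phi_{jjjj}(d\dot g)^2/(4g)$ equals formula c) of Theorem 2.*

Passing from $Q^*$ to $Q$ in (18) and (19) leaves b) and d) unchanged. It subtracts $\phi_{ijij}g_j(d_j^2-d_i^2)/(d_j-d_i)^2$ from a). It subtracts $\phi_{jjjj}\,d\dot g$ from c), where $d\dot g=(d^2+2cd+c)/(d(d+1)^2)$. This proves iv).

Finally, (4) gives

$$\Sigma_{ij}=w(d_i)w(d_j)\big[d_id_j\phi_{iijj}+2\delta_{ij}\kappa_{jj}(d_j,d_j)\big].$$

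Identity (20) with $i=j$ turns this into the formula of Theorem 3. The rest of that theorem is Proposition 1 i). □

### 4.3 Proof of Theorem 2

The invariance follows as above, with the rotation acting on the rows of $X$. For the other claims, apply Proposition 1 to the transpose of the matrix $Y$ of Section 4.2. Now

$$(a,b)=(1,c),\qquad \Theta=S^{1/2}(L'L)^{1/2},\qquad \Gamma_{ij}=\sqrt{d_id_j}\,\Phi_{ij},\qquad y=R.$$

Statement ii), joint normality and d) are immediate. Formula b) follows from (5) and (20), and c) follows from (6) and Lemma 2. Formula a) follows from (5), because (7) gives

$$g(d_j)\big[d_id_j+\kappa_{ij}(d_j,d_j)\big]=\frac{d_j(d_i+1)(d_j+1)}{d_j+c}.\qquad\square$$

## 5 Conclusion

In the spherical Gaussian factor model, the bias of principal components, their fluctuations and the phase transition all follow from identity (11). The noise enters the limit through one Gaussian matrix and one Gaussian power series, so its entire contribution to the covariances is contained in the kernel (7). The argument depends on exact rotation invariance. It does not replace resolvent methods when the noise is correlated or non-Gaussian.

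## 6 Appendix

**Proof of Lemma 1:**

Let $U$ be a matrix with at most $k$ columns. An orthogonal transformation of its rows, depending only on $U$, makes it vanish below row $k$. If $U$ has exactly $k$ columns and at least $k$ rows, the polar decomposition lets us make the top block equal to $(U'U)^{1/2}$. The transposed statement holds for matrices with at most $k$ rows.

Split the rows of $Y$, and likewise the columns, into consecutive groups of size $k$ numbered $0,1,2,\dots$. The last nonempty group may be shorter. For $r=0,1,2,\dots$ perform two steps, skipping any empty strip.

1. Take the strip formed by column group $r$ and row groups $\ge r$. Rotate these rows so that the strip is supported in row group $r$. Call the resulting block $A_r$.
2. Take the strip formed by row group $r$ and column groups $\ge r+1$. Rotate these columns so that the strip is supported in column group $r+1$. Call the resulting block $B_r$.

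No step disturbs the blocks and zeros produced earlier, and column group $0$ takes part in no column rotation. Each rotation is a function of the current strip. By rotation invariance, the entries outside the strips treated so far remain i.i.d. $N(0,1/T)$, independent of those strips and of $\Theta$. So every strip after the first has i.i.d. $N(0,1/T)$ entries and is independent of $\Theta$ and of the earlier strips.

i) We have $A_0=K^{1/2}$, where $K$ is the Gram matrix of the first $k$ columns of $Y$. Split the first $k$ columns of $\tilde\varepsilon$ into their top $k\times k$ block $\zeta$ and the remainder $\zeta_1$. Then

$$\sqrt T(K-D-aI)=\Gamma_n+(D^{1/2}\zeta+\zeta'D^{1/2})+\sqrt T(\zeta_1'\zeta_1/T-aI)+o_p(1).$$

The three terms are independent. On and above the diagonal, the second has independent Gaussian entries with variances $(1+\delta_{ij})(d_i+d_j)$. By the central limit theorem, the third converges in law to a copy of $\sqrt a\,G_0$. This gives the limit $\Gamma+\Xi^\circ$.

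For $r\le\sqrt T$ and large $n$, the blocks $A_{r+1}$ and $B_r$ are positive semidefinite. The matrices $TA_{r+1}^2$ and $TB_r^2$ are standard $k\times k$ Wishart with $N_1-(r+1)k$ and $N_2-(r+1)k$ degrees of freedom. For fixed $r$, the central limit theorem and (8) give the stated limits.

ii) and iii) Let $U$ have $\nu=O(T)$ rows, at most $k$ columns, and i.i.d. $N(0,1/T)$ entries. Each entry of $TU'U-\nu I$ is a sum of $\nu$ centered i.i.d. variables with finite fourth moment. Hence

$$\mathbb E\|U'U-(\nu/T)I\|^4\le CT^{-2}. \tag{21}$$

There are $O(T)$ strips, with $\nu\le N_1$ for the blocks $A_r$ and $\nu\le N_2$ for the blocks $B_r$. Markov's inequality and a union bound prove iii).

Inequality (21) also bounds the left side of ii) by a constant, which suffices for $r>\sqrt T$. For $r\le\sqrt T$, use $\|A_{r+1}-\sqrt a\,I\|\le\|A_{r+1}^2-aI\|/\sqrt a$ and $\nu/T=a+O(T^{-1/2})$, together with the analogous facts for $B_r$. Then (21) gives the bound $C/T$. □

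**Proof of Lemma 2:**

Put $\xi=d+a$, $\eta=d+b$, $\omega=d^2-c$, and $h=d\xi+a\eta=d^2+2ad+c$. Write $\kappa=\kappa_{jj}$. At $s=t=d$, formulae (3) and (7) give

$$g=\frac\omega{d\eta},\qquad \dot g=\frac{bh}{d^2\eta^2},$$

$$\kappa=\frac{d^2(\xi+\eta)}\omega,\qquad \partial_s\kappa=-\frac{bd\xi^2}{\omega^2},\qquad \partial_s\partial_t\kappa=\frac{b\xi^2(d^2+c)}{\omega^3}.$$

Since $v=(\dot g^2\kappa+2g\dot g\,\partial_s\kappa+g^2\partial_s\partial_t\kappa)/(2g)$,

$$2d\eta\omega^2\,v=\frac{b^2h^2(\xi+\eta)}{\eta^2}-\frac{2b^2h\xi^2}\eta+b\xi^2(d^2+c).$$

Let $\lambda$ be the coefficient of $\phi_{jjjj}$ in the lemma. The expression to be evaluated is $(v+2\lambda)+(\phi_{jjjj}-2)\lambda$.

If $(a,b)=(1,c)$, then $\lambda=c^2h^2/(4d\eta^3\omega)$, as Theorem 2 requires. Using $\xi+\eta+\omega=\xi^2$ and $h-\eta=d\xi$,

$$2d\eta\omega^2(v+2\lambda)=\xi^2\big[c^2(h/\eta-1)^2+cd^2\big]=cd^2\xi^2\big(1+c\,\xi^2/\eta^2\big).$$

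Dividing by $2d\eta\omega^2$ gives the first term of formula c) in Theorem 2.

If $(a,b)=(c,1)$, then $\lambda=(h+\eta\omega)^2/(4d\eta^3\omega)$ and $h+\eta\omega=d(d^2+2d+c)$, as Theorem 1 requires. In this case

$$\xi+\eta=\eta^2-\omega,\qquad \xi+\omega=d\eta,\qquad h=d\xi+c\eta,\qquad \omega+2\xi=\eta^2+c-1.$$

These relations give

$$\begin{aligned}2d\eta\omega^2(v+2\lambda)&=h^2+2dh(\omega-\xi)+\xi^2(d^2+c)+\omega^3\\&=c^2\eta^2+c\xi^2+2dh\omega+\omega^3\\&=c^2\eta^2+cd^2\eta^2+d^2\omega(\omega+2\xi)\\&=(c^2+d^4)\eta^2+(c-1)d^2\omega.\end{aligned}$$

Dividing by $2d\eta\omega^2$ gives the first two terms of formula c) in Theorem 1. □
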